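# The Exact Convergence Exponent of AdaBoost for a Well-Specified Pseudo Exponential Model, with an Application to Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** AdaBoost minimizes the Itakura–Saito distance to an un-normalized pseudo model, and the minimizer is the true discriminant function. In this paper, we determine the worst-case exponent of this convergence. We consider AdaBoost run on the underlying distribution with a best weak classifier at each step. The true discriminant function is assumed to be a combination of $\pm1$-valued weak classifiers with total weight at most $B$, where $B\ge1$. We prove that the excess risk after $T$ steps is at most $C(B^2/T)^{\beta_*}$, where $C$ is an absolute constant and $\beta_*\approx0.349$ is given by an explicit equation. For every larger exponent and all sufficiently large $B$, we construct one problem on which the corresponding bound fails. AdaBoost is therefore polynomially slower in the worst case than matching pursuit, although its risk is locally quadratic. The same exponent holds for multi-task boosting with Itakura–Saito regularization and fixed source classifiers, when the regularized minimizer satisfies the same weight bound.

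**Keywords:** AdaBoost; Itakura–Saito distance; pseudo model; convergence rate; matching pursuit; multi-task learning

## 1. Introduction

AdaBoost [1] builds a discriminant function by adding one weak classifier at a time. It is a greedy minimization of the exponential loss, whose population minimizer is half the log-odds [2], and it has been described as estimation with un-normalized models [3,4]. Takenouchi, Komori and Eguchi [5] showed that it minimizes the Itakura–Saito (IS) distance to a fixed pseudo exponential model, and that this criterion is Fisher consistent. They also observed that the IS distance between two pseudo models is symmetric and locally equal to the squared $L^2$ distance, and they used it as a regularizer for multi-task learning. Their results identify the target of the algorithm, but not the number of steps needed to approach it.

Convergence of the risk was studied in [6–8], and Schapire [9] asked for a polynomial rate. Mukherjee, Rudin and Schapire [10] proved that $13B^6\varepsilon^{-5}$ steps suffice to come within $\varepsilon$ of any combination of total weight $B$. This gives the exponent $1/5$ without any assumption on the model, and they conjectured the exponent $1$. Faster rates are known with constants that depend on the dataset [10,11], and for a variant that rescales the discriminant function [10].

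For the squared loss, the analogous algorithm is matching pursuit, and the target is assumed to have bounded total weight. Upper bounds on its error were given by DeVore and Temlyakov [12], Konyagin and Temlyakov [13] and Sil'nichenko [14], and lower bounds in [15,16]. Klusowski and Siegel [17] proved that Sil'nichenko's exponent, about $0.364$ for the squared error, is sharp. To our knowledge, the corresponding exponent for AdaBoost has not been determined.

In this paper, we firstly prove that it equals a different constant, $\beta_*\approx0.349$. Here, AdaBoost is run on the underlying distribution, and the true discriminant function has bounded total weight. The upper bound comes from a two-point inequality that reflects the symmetry of the IS distance between pseudo models. The lower bound uses rare inputs with large residuals, which affect the choice of weak classifiers while contributing little to the risk. Secondly, we transfer both bounds to the multi-task algorithm of [5] with fixed source classifiers. The idea of comparing two iterates goes back to [13,14], and that of building a worst-case class around a prescribed self-similar run goes back to [15–17].

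Section 2 describes the model and the algorithm. Section 3 states the main theorem and the results from which it follows, and Section 4 treats multi-task learning. The longer proofs are collected in the Appendix.

## 2. Settings

Let $\boldsymbol x$ be an input with marginal distribution $r$, and let $y\in\{\pm1\}$ be a label with conditional distribution $p(y|\boldsymbol x)\in(0,1)$. Statements about functions of $\boldsymbol x$ are meant almost everywhere. The pseudo model and its normalization are

$$q_F(y|\boldsymbol x)=e^{F(\boldsymbol x)y},\qquad \bar q_F(y|\boldsymbol x)=\frac{e^{F(\boldsymbol x)y}}{2\cosh F(\boldsymbol x)}.$$

The true discriminant function $F_0$ is defined by $p=\bar q_{F_0}$. The IS distance is

$$\mathrm{IS}(p,q;r)=\int\sum_{y}\Big\{\log\frac{q(y|\boldsymbol x)}{p(y|\boldsymbol x)}-1+\frac{p(y|\boldsymbol x)}{q(y|\boldsymbol x)}\Big\}\,dr. \tag{1}$$

As noted in [5], $\mathrm{IS}(p,q_F;r)$ equals, up to a term free of $F$, the exponential risk

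$$L(F)=\int\sum_y p(y|\boldsymbol x)e^{-F(\boldsymbol x)y}\,dr=\int\frac{\cosh(F-F_0)}{\cosh F_0}\,dr. \tag{2}$$

The excess risk is therefore

$$R(F)=L(F)-L(F_0)=\int\frac{\cosh(F-F_0)-1}{\cosh F_0}\,dr. \tag{3}$$

This is the IS distance between $q_F$ and $q_{F_0}$, weighted by $1/(2\cosh F_0)$.

Let $\mathcal H$ be a class of measurable $\pm1$-valued weak classifiers that is closed under negation. The total weight of $F$ is

$$\|F\|_{\mathcal H}=\inf\Big\{\sum_j c_j\ \Big|\ F=\sum_jc_jf_j,\ c_j\ge0,\ f_j\in\mathcal H\Big\}, \tag{4}$$

where the sums are finite or countable. We call $(r,p,\mathcal H)$ a *problem*, and we call it *well specified* if $\|F_0\|_{\mathcal H}<\infty$.

Write $L'(F;G)$ for the derivative of $L$ at $F$ in the direction $G$. AdaBoost with a shrinkage factor $\nu\in(0,1]$ is the following algorithm.

(1) Set $F^0=0$.

(2) For $t=0,1,\ldots$

 (a) Select $f^{t+1}\in\mathcal H$ attaining $g_t=\max_{f\in\mathcal H}\{-L'(F^t;f)\}$.

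 (b) Set $\delta_t=g_t/L(F^t)$, $a_t=\operatorname{artanh}\delta_t$ and $\alpha_{t+1}=\nu a_t$.

 (c) Set $F^{t+1}=F^t+\alpha_{t+1}f^{t+1}$.

We assume that the maximum is attained, and ties may be broken arbitrarily. The weighted error of $f^{t+1}$ is $(1-\delta_t)/2$, and

$$L(F^t+\alpha f^{t+1})=L(F^t)\,\frac{\cosh(a_t-\alpha)}{\cosh a_t}. \tag{5}$$

Hence, $\nu=1$ gives the usual AdaBoost, which minimizes $L(F^t+\alpha f)$ jointly in $\alpha$ and $f$. We take $\nu=1$ unless stated otherwise.

## 3. Convergence Exponent of AdaBoost

### 3.1. Main Result

For $\gamma\ge0$, define

$$M(\gamma,u)=\cosh u-(1-\sinh u)\tanh\frac{\gamma u}{2},\qquad m(\gamma)=\gamma\min_{u\ge0}M(\gamma,u). \tag{6}$$

**Lemma 1.** *For $0<\gamma\le3$, every minimizer $u$ in Equation (6) satisfies*

$$0<u\le\frac{\gamma}{2\gamma+2},\qquad 1-\frac{\gamma^2}{8(1+\gamma)}\le M(\gamma,u)<1. \tag{7}$$

*The function $m$ is continuous and strictly increasing on $[0,3]$, with $m(0)=0$, $m(1.07)<1<m(1.08)$ and $m(3)>2$.*

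**Proof.** See Appendix A. □

We can therefore define $\gamma_*\in(1.07,1.08)$ and $\beta_*$ by

$$m(\gamma_*)=1,\qquad \beta_*=\frac{\gamma_*}{\gamma_*+2}. \tag{8}$$

Lemma 1 gives $0.348<\beta_*<0.351$. Numerically, $\gamma_*\approx1.073$ and $\beta_*\approx0.349$.

**Theorem 2.** *(a) There is an absolute constant $C$ such that, for every $B\ge1$ and every problem with $\|F_0\|_{\mathcal H}\le B$, AdaBoost satisfies*

$$R(F^T)\le C\,(B^2/T)^{\beta_*}\qquad(T\ge1). \tag{9}$$

*(b) For every $\beta>\beta_*$, there are constants $B_0,c>0$ with the following property. For every $B\ge B_0$, there is a problem with countable $\mathcal H$ and $\|F_0\|_{\mathcal H}\le B$, on which AdaBoost meets no ties and*

$$R(F^T)\ge c\,(B^2/T)^{\beta}\qquad\text{for all }T\ge B^2. \tag{10}$$

*In this problem, $|F_0|$ and all $|F^T|$ are bounded by a constant depending only on $\beta$.*

The theorem is proved at the end of Section 3.3. It also gives the rate at which AdaBoost recovers the class probabilities.

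**Corollary 3.** *Theorem 2 remains true when $R(F)$ is replaced by the Kullback–Leibler divergence $\mathrm{KL}(p,\bar q_F;r)$, or by the squared error $\int\{\bar q_F(+1|\boldsymbol x)-p(+1|\boldsymbol x)\}^2dr$.*

**Proof.** Regard the integrands of the KL divergence and of $R$ as functions of $F$. Both vanish at $F_0$, together with their first derivatives. Their second derivatives are $1/\cosh^2F$ and $\cosh(F-F_0)/\cosh F_0\ge1/(2\cosh F)$, respectively. Thus, $\mathrm{KL}\le2R$, and the squared error is at most $\mathrm{KL}/2$ by Pinsker's inequality. Conversely, when $|F|$ and $|F_0|$ are bounded by a constant, the squared error is at least a constant multiple of $R$. □

**Remark 1.** *The risk in Equation (3) is quadratic to leading order near $F_0$, which suggests the exponent $0.364$ of matching pursuit [14,17]. Theorem 2 shows that this prediction is wrong, even for runs whose iterates are uniformly bounded.*

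### 3.2. A Two-Point Inequality and the Upper Bound

The upper bound rests on the following inequality. The case $\theta=0$ concerns the symmetric integrand in Equation (3), and $\theta>0$ allows for misspecification.

**Lemma 4.** *Let $|\vartheta|\le\theta<1/2$ and $\psi(a)=\cosh a-1+\vartheta(\sinh a-a)$. Then, for all real $a$ and $b$,*

$$(a-b)\psi'(a)+(a+b)\psi'(b)\ge2\,\frac{1-2\theta}{1+\theta}\,\{\psi(a)+\psi(b)\}. \tag{11}$$

**Proof.** See Appendix B. □

**Theorem 5.** *Let $0<\nu\le1$, $0\le\theta<1/2$ and $B\ge1$. Suppose that a function $F^\circ$ satisfies*

$$\|F^\circ\|_{\mathcal H}\le B,\qquad L'(F^\circ;f)=0\ \ (f\in\mathcal H),\qquad|\tanh(F^\circ-F_0)|\le\theta .$$

*Let $\gamma\in(0,3)$ solve $m(\gamma)=(2-\nu)(1-2\theta)/(1+\theta)$. Then, AdaBoost with shrinkage factor $\nu$ satisfies*

$$L(F^T)-L(F^\circ)\le C\,(B^2/T)^{\gamma/(\gamma+2)}\qquad(T\ge1), \tag{12}$$

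*where $C$ depends only on $\nu$ and $\theta$.*

**Proof.** See Appendix C. □

**Remark 2.** *For $\nu=1$, the exponent in Equation (12) tends to $\beta_*$ as $\theta\to0$. For $\theta=0$ and $\nu<1$, it exceeds $\beta_*$. Together with Theorem 2(b), this shows that any fixed shrinkage strictly improves the worst-case exponent for well-specified problems. The analogous fact for matching pursuit is due to [14,17].*

### 3.3. Self-Similar Runs and the Lower Bound

We describe a slow run by a family of functions that give the residual $F^t-F_0$ on a logarithmic time scale.

**Definition 6.** *A profile is a measurable family of functions $A_\omega:\mathbb R\to\mathbb R$, indexed by a finite measure space $(\Omega,\pi)$, which are uniformly Lipschitz and vanish outside a common bounded interval. For $\gamma>0$, put*

$$E=\iint e^{\gamma s}\{\cosh A_\omega(s)-1\}\,ds\,d\pi,\qquad\Gamma(\tau)=\iint e^{\gamma s}A_\omega(s+\tau)\sinh A_\omega(s)\,ds\,d\pi. \tag{13}$$

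*The profile is $\gamma$-admissible if $E>0$ and*

$$|\Gamma'(\tau)|<2\gamma E\,e^{\tau}\qquad\text{for all }\tau\in\mathbb R. \tag{14}$$

The function $\Gamma$ has compact support, and its derivative $\Gamma'(\tau)=\iint e^{\gamma(s-\tau)}A_\omega'(s)\sinh A_\omega(s-\tau)\,ds\,d\pi$ is continuous. Integration by parts gives $\Gamma'(0)=-\gamma E$. Equation (14) will ensure that the classifier intended for the current step is better than those intended for all other steps.

**Proposition 7.** *Suppose that a $\gamma$-admissible profile exists. Then, for all sufficiently large $B$, there is a problem with countable $\mathcal H$ and $\|F_0\|_{\mathcal H}\le B$, on which AdaBoost meets no ties and*

$$R(F^T)\ge c\,(1+T/B^2)^{-\gamma/(\gamma+2)},\qquad|F_0|\le C,\qquad|F^T|\le C$$

*for all $T$. The constants $c,C>0$ depend only on $\gamma$ and the profile.*

**Proof.** See Appendix D. □

**Proposition 8.** *For every $\gamma\in(\gamma_*,1.08)$, there is a $\gamma$-admissible profile.*

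**Proof.** See Appendix E. □

**Remark 3.** *The profile has two parts. One has small amplitude and carries almost all of the risk. The other has a large amplitude $D$ and an exponentially small mass, and its contribution to $\Gamma(0)$ is about $D$ times its contribution to $E$. For a quadratic loss, this ratio is always two, so the second part has no counterpart in matching pursuit.*

**Proof of Theorem 2.** Part (a) is Theorem 5 with $F^\circ=F_0$, $\theta=0$ and $\nu=1$. For part (b), choose $\gamma\in(\gamma_*,1.08)$ with $\gamma/(\gamma+2)\le\beta$, and apply Propositions 8 and 7. □

## 4. Application to Multi-Task Learning

We consider Case 1 of [5]. A target task has distribution $p_k(y|\boldsymbol x)r_k(\boldsymbol x)$, which may be an empirical distribution. The other tasks supply bounded discriminant functions $F_j$ $(j\ne k)$. Let $\lambda_{k,j}\ge0$ and $\lambda_k=\sum_{j\ne k}\lambda_{k,j}>0$. Dropping terms free of $F$ from $\mathrm{IS}(p_k,q_F;r_k)+\sum_{j\neq k}\lambda_{k,j}\mathrm{IS}(q_F,q_{F_j};r_k)$ leaves

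$$L_k(F)=\int(w_+e^{-F}+w_-e^{F})\,dr_k,\qquad w_\pm=p_k(\pm1|\boldsymbol x)+\sum_{j\ne k}\lambda_{k,j}e^{\pm F_j}. \tag{15}$$

Its minimizer is $F_k^*=\frac12\log(w_+/w_-)$. The algorithm of [5] starts from a function $F_k^0$, which we take to be bounded. It obtains $F_k^{t+1}$ by minimizing $L_k(F_k^t+\alpha f)$ over $\alpha$ and $f\in\mathcal H$.

**Corollary 9.** *(a) If $\|F_k^*-F_k^0\|_{\mathcal H}\le B$ and $B\ge1$, then*

$$L_k(F_k^T)-L_k(F_k^*)\le C\,L_k(F_k^0)\,(B^2/T)^{\beta_*}, \tag{16}$$

*with the absolute constant of Theorem 2(a).*

*(b) Let $\beta>\beta_*$, and let $B_0$ and $c$ be as in Theorem 2(b). For every $B\ge B_0$ and all regularization constants, there is an instance with $F_k^0=0$ and $\|F_k^*\|_{\mathcal H}\le B$ in which the left side of Equation (16) is at least $cL_k(0)(B^2/T)^\beta$ for all $T\ge B^2$. In this instance, every $F_j$ is the true discriminant function of the target task.*

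**Proof.** Put $\tilde w_\pm=w_\pm e^{\mp F_k^0}$, and define a problem by

$$p(\pm1|\boldsymbol x)=\frac{\tilde w_\pm}{\tilde w_++\tilde w_-},\qquad dr=\frac{\tilde w_++\tilde w_-}{L_k(F_k^0)}\,dr_k .$$

Then, $L_k(F_k^0+F)=L_k(F_k^0)L(F)$ and $F_0=F_k^*-F_k^0$. Hence, $F_k^t-F_k^0$ is a run of AdaBoost, which proves (a).

For (b), take the problem $(r,\bar q_{F_0},\mathcal H)$ of Theorem 2(b). Set $F_j=F_0$, $p_k=\bar q_{F_0}$ and $dr_k\propto dr/(1+2\lambda_k\cosh F_0)$. The transformation above returns exactly that problem. □

**Remark 4.** *Regularization makes $F_k^*$ finite even when the empirical conditional distribution takes only the values zero and one. Corollary 9(a) therefore applies, with some $B$, to any sample on which $\mathcal H$ spans all functions. The bound depends on the sample only through $B$ and the initial risk.*

## 5. Conclusions

We determined the worst-case convergence exponent of AdaBoost, run on the underlying distribution, for a well-specified pseudo exponential model. The exponent $\beta_*\approx0.349$ governs the excess IS distance, the KL divergence and the squared error of the class probabilities. Under the corresponding weight bound, it also governs multi-task boosting with fixed source classifiers.

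Our lower bound covers every exponent above $\beta_*$, and it does not exclude a subpolynomial improvement of Equation (9). We do not claim that Theorem 5 is sharp for $\nu<1$ or $\theta>0$. Sampling error and the simultaneous training of all tasks (Case 2 of [5]) are not treated.

## Appendix

### A. Proof of Lemma 1

We have $M(\gamma,0)=1$ and $\partial_uM(\gamma,0)=-\gamma/2$, and $M\to\infty$ as $u\to\infty$. Thus, minimizers exist, they are positive, and the minimum is below one. With $w=\gamma u/2$, the condition $\partial_uM=0$ reads

$$\sinh u\cosh^2w+\cosh u\sinh w\cosh w=\tfrac\gamma2(1-\sinh u).$$

The left side is at least $u+w$, and the right side is at most $\gamma(1-u)/2$. This gives $u\le\gamma/(2\gamma+2)\le3/8$. For $0\le u\le3/8$ and $0\le\gamma\le3$,

$$M\ge1+\frac{u^2}2-\frac{\gamma u(1-u)}2\ge1-\frac{\gamma^2}{8(1+\gamma)},\qquad\partial_\gamma(\gamma M)\ge1-\gamma u(1-u)\ge\frac14 .$$

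The first bound completes Equation (7), and gives $m(1.08)>1$ and $m(3)\ge69/32$. Since the minimum can be taken over $[0,3/8]$, the function $m$ is continuous, and the second bound shows that it is strictly increasing. Finally, $M(1.07,1/4)<0.933$, so $m(1.07)<1$. □

### B. Proof of Lemma 4

Let $Q=(a-b)\sinh a+(a+b)\sinh b$. We first show that

$$Q\ge2(\cosh a-1)+2(\cosh b-1). \tag{17}$$

Comparing the power series degree by degree, it suffices to prove, for each even $n\ge2$, that

$$a^{n-1}b-ab^{n-1}\le(1-2/n)(a^n+b^n).$$

For $n=2$, both sides vanish. For $n\ge4$, homogeneity lets us assume that the larger of $|a|$ and $|b|$ is one. The left side is then at most

$$\max_{0\le s\le1}(s-s^{n-1})=\frac{n-2}{n-1}(n-1)^{-1/(n-2)}.$$

This is at most $(n-2)/n$, because $\{n/(n-1)\}^{n-2}<e<n-1$. Equation (17) follows.

Next, assume $(a,b)\neq(0,0)$, and let $s\le1$ be the ratio of the smaller to the larger of $|a|$ and $|b|$. The term of $Q$ whose hyperbolic sine has the larger modulus is non-negative. If the other term is negative, its modulus is at most $s(1-s)/(1+s)\le1/4$ times the first. Therefore,

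$$|(a-b)\sinh a|+|(a+b)\sinh b|\le2Q.$$

Since $|\psi'(a)-\sinh a|\le\theta(\cosh a-1)\le\theta|\sinh a|$, the left side of Equation (11) is at least $(1-2\theta)Q$. Furthermore, $|\sinh a-a|\le\cosh a-1$, so $\psi(a)\le(1+\theta)(\cosh a-1)$. Equation (17) now gives the lemma. □

### C. Proof of Theorem 5

In this proof, $c$ and $C$ are positive constants depending only on $\nu$ and $\theta$. Put

$$\kappa_0=\frac{1-2\theta}{1+\theta},\qquad\kappa=(2-\nu)\kappa_0,\qquad\beta=\frac\gamma{\gamma+2},$$

$$\Delta^t=F^t-F^\circ,\qquad R_t=L(F^t)-L(F^\circ),\qquad S_t=B+\alpha_1+\cdots+\alpha_t .$$

**Step 1: comparison of two iterates.** Let $w=\cosh(F^\circ-F_0)/\cosh F_0$. Let $\psi$ be the function in Lemma 4 with $\vartheta=\tanh(F^\circ-F_0)$, which depends on $\boldsymbol x$. The assumption $L'(F^\circ;f)=0$ gives $\int w\vartheta G\,dr=0$ whenever $\|G\|_{\mathcal H}<\infty$. For such $G$, Equation (2) therefore yields

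$$R_t=\int w\,\psi(\Delta^t)\,dr\ge0,\qquad L'(F^t;G)=\int w\,\psi'(\Delta^t)\,G\,dr\le g_t\|G\|_{\mathcal H}.$$

For $s\le t$, we have $\|\Delta^s-\Delta^t\|_{\mathcal H}\le S_t-S_s$ and $\|\Delta^s+\Delta^t\|_{\mathcal H}\le S_s+S_t$. Integrating Equation (11) with $a=\Delta^s$ and $b=\Delta^t$, we obtain

$$2\kappa_0(R_s+R_t)\le g_s(S_t-S_s)+g_t(S_s+S_t). \tag{18}$$

In particular,

$$2\kappa_0R_t\le g_tS_t. \tag{19}$$

We may assume $R_T>0$. Then, $R_t$ and $g_t$ are positive for all $t\le T$.

**Step 2: decrease in one step.** We use Equation (5), and integrate the inequalities $\tanh a\ge a\delta_t/a_t$ and $\sinh a\ge a$ over $[(1-\nu)a_t,a_t]$. This gives

$$\log\frac{L(F^t)}{L(F^{t+1})}\ge\frac{\alpha_{t+1}\delta_t}2,\qquad\frac{R_t-R_{t+1}}{\alpha_{t+1}}\ge\frac{2-\nu}2\,\frac{a_t}{\sinh a_t}\,g_t. \tag{20}$$

**Step 3: the case $R_0\le2L(F^\circ)$.** We show that, in this case,

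$$R_T\le C\,L(F^\circ)\,(B^2/T)^\beta. \tag{21}$$

The argument applies to any starting point with $\|F^0-F^\circ\|_{\mathcal H}\le B$. Rescale $L$ so that $L(F^\circ)=1$. The first part of Equation (20) gives $\nu a_t\tanh a_t\le2R_t\le4$. Hence, $a_t\le C$ and $a_t^2\le CR_t$.

Let $\bar R$ be the piecewise linear function on $[B,S_T]$ with $\bar R(S_t)=R_t$. By the second part of Equation (20),

$$g_t\le\frac2{2-\nu}(1+CR_t)\{-\bar R'(S)\}\qquad(S_t<S<S_{t+1}). \tag{22}$$

With Equation (19), this gives $\bar R(S)\le-CS\bar R'(S)$. Therefore, $\bar R(S)\le2(B/S)^c$ for some $c\le1$. Since $S_t\ge1$, we have $S_{t+1}\le CS_t$, and so $R_t\le C(B/S)^c$ on $[S_t,S_{t+1}]$.

Let $u$ be a minimizer in Equation (6), and put $z=e^{-u}$. The equation $m(\gamma)=\kappa$ is equivalent to

$$\kappa(1+z^{-\gamma})=\gamma\{1+z+(1-z)z^{-\gamma-1}\}. \tag{23}$$

For almost every $S\in[B/z,S_T]$, there are $s\le t$ with $zS\in(S_s,S_{s+1})$ and $S\in(S_t,S_{t+1})$. Then, $S_t-S_s\le(1-z)S+C$ and $S_s+S_t\le(1+z)S$. Equations (18) and (22) give

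$$\kappa\{1-C(B/S)^c\}\{\bar R(zS)+\bar R(S)\}\le-(1-z)S\bar R'(zS)-(1+z)S\bar R'(S). \tag{24}$$

Define

$$Y(v)=e^{\gamma v}\bar R(Be^v),\qquad W(v)=(1+z)Y(v)+(1-z)z^{-\gamma-1}Y(v-u),$$

and $d=\gamma(1+z)-\kappa>0$. By Equations (23) and (24), for almost every $v\in[u,\log(S_T/B)]$,

$$W'(v)\le d\{Y(v)-Y(v-u)\}+Ce^{-cv}\{Y(v)+Y(v-u)\}.$$

Integrating from any $v_0\ge u$ to $v\ge v_0$, we find

$$(1+z)Y(v)\le W(v)\le W(v_0)+(du+Ce^{-cv_0})\max_{[0,v]}Y .$$

By Equation (7), $du=\gamma u\{1+z-M(\gamma,u)\}\le\frac98(1+z-\frac{23}{32})<1+z$. Fix $v_0$ so large that $du+Ce^{-cv_0}<1+z$. Since $Y\le2e^{\gamma v_0}$ for $v\le v_0$, it follows that $Y\le C$ on its whole domain. That is,

$$R_t\le C(B/S_t)^\gamma\qquad(t\le T).$$

Equation (19) now gives $g_t\ge cR_t^{1+1/\gamma}/B$. Since $\alpha_{t+1}\ge\nu g_t/3$, Equation (20) gives $R_t-R_{t+1}\ge cR_t^{2+2/\gamma}/B^2$. By convexity of $R\mapsto R^{-1/\beta}$, we obtain $R_{t+1}^{-1/\beta}-R_t^{-1/\beta}\ge c/B^2$. Summing over $t$ proves Equation (21).

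**Step 4: the general case.** We control the initial steps by the argument of [10]. Let $\Lambda_t=\log\{L(F^t)/L(F^\circ)\}$, so that $L(F^\circ)=e^{-\Lambda_0}$. If $\Lambda_0\le1$, Step 3 applies directly. Assume $\Lambda_0>1$.

Convexity of $\log L$ gives $\delta_t\ge\Lambda_t/S_t$. By Equation (20),

$$\frac{2(\Lambda_t-\Lambda_{t+1})}{\Lambda_t}\ge\frac{\alpha_{t+1}}{S_t}.$$

Hence, $S_{t+1}\le3S_t$, and $\Lambda_t^2S_t$ is non-increasing. The latter implies $\delta_t\ge\Lambda_t^3/(B\Lambda_0^2)$. Since $\Lambda_t-\Lambda_{t+1}\ge\nu\delta_t^2/2$, summing the increments of $\Lambda_t^{-5}$ gives

$$\Lambda_t^5\le\frac{B^2\Lambda_0^4}{\nu t}. \tag{25}$$

Put $\tau=\nu T/B^2$. There are three cases.

- If $\tau<32$, the theorem follows from $R_T\le1$.
- If $32\le\tau\le4\Lambda_0^4$, Equation (25) gives $\Lambda_T\le\Lambda_0/2$. Thus, $R_T\le e^{-\Lambda_0/2}\le C\tau^{-\beta}$.
- If $\tau>4\Lambda_0^4$, let $t_1$ be the first time with $\Lambda_{t_1}\le1$. Then, $t_1\le2B^2\Lambda_0^4/\nu\le T/2$ and $S_{t_1}\le3B\Lambda_0^2$. Step 3, started from $F^{t_1}$, gives $R_T\le Ce^{-\Lambda_0}(B^2\Lambda_0^4/T)^\beta\le C(B^2/T)^\beta$.

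This completes the proof. □

### D. Proof of Proposition 7

We first prove a rounding lemma, in the spirit of sigma–delta quantization [18].

**Lemma 10.** *Let $0<\alpha_{t+1}\le\alpha_t\le1.005\,\alpha_{t+1}$ and $|\mu_t|\le1/2$ for $t\ge1$. There are $\pm1$-valued random variables $f^t$ with mean $\mu_t$, such that $e_t=\sum_{i\le t}\alpha_i(f^i-\mu_i)$ satisfies $|e_t|\le20\alpha_{t+1}$ almost surely. They are Borel functions of the parameters and of independent uniform variables. The law of $(e_t,f^t)$ is weakly continuous in $(\alpha_i,\mu_i)_{i\le t}$.*

**Proof.** Set $f^t=+1$ on the lowest $(1+\mu_t)/2$ fraction of the distribution of $e_{t-1}$, and $f^t=-1$ elsewhere. Ties are split by a new uniform variable. This rule is Borel. If $Q$ is the quantile function of $e_{t-1}$ and $U$ is uniform, then $(e_{t-1},f^t)$ has the law of $(Q(U),\operatorname{sgn}\{(1+\mu_t)/2-U\})$. Continuity follows by induction.

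Put $V=e_{t-1}/\alpha_t$, which has mean zero. We show by induction that $|V|\le20$ and $\mathbb EV^2\le80$, starting from $e_0=0$. Let $q$ be the threshold for $V$ in the rule above. Both $\{V\le q\}$ and $\{V\ge q\}$ have probability at least $1/4$, so $|q|\le2\sqrt{80}<18$.

The increment $f^t-\mu_t$ has modulus between $1/2$ and $3/2$. It is positive only if $V\le q$, and negative only if $V\ge q$. Hence, $V'=V+f^t-\mu_t$ satisfies $|V'|\le19.5$. Since $|q|\le\mathbb E|V-q|$, we also have

$$2\mathbb E[V(f^t-\mu_t)]=2\mathbb E[(V-q)(f^t-\mu_t)]\le-\mathbb E|V-q|\le-\tfrac12\mathbb E|V|\le-\tfrac1{40}\mathbb EV^2 .$$

Therefore, $\mathbb EV'^2\le\frac{39}{40}\cdot80+1=79$. Multiplying $V'$ by $\alpha_t/\alpha_{t+1}\le1.005$ closes the induction. □

We now prove the proposition.

**Step 1: parameters.** Let the profile vanish outside $[-s_0,s_0]$. Put

$$b_0=1+\sup_{\omega,s}|A_\omega(s)|,\qquad k(\tau)=\frac{e^{-\tau}\Gamma'(\tau)}{2\gamma E}.$$

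The function $k$ is continuous with compact support, and $k(0)=-1/2$. By Equation (14), $|k|\le1-4\eta$ for some $\eta\in(0,1/8]$.

Call $(\omega,v)\in\Omega\times[-s_0,\infty)$ a *type*, and give the types the measure $e^{-\gamma v}\,dv\,d\pi$. Multiplying $\pi$ by a constant does not change $k$. We may therefore assume that the total mass $\varepsilon$ of the types satisfies $20\varepsilon\cosh b_0\le\eta/8$. For $u\ge0$, put $\mathsf a_u(\omega,v)=A_\omega(u-v)$. Integration over the types gives

$$\int(\cosh\mathsf a_u-1)=Ee^{-\gamma u},\qquad\int\mathsf a_{u'}\sinh\mathsf a_u=e^{-\gamma u}\Gamma(u'-u). \tag{26}$$

Let $\sigma>0$ be small, and let $\rho=(\rho_t)_{t\ge1}\in[1-\eta,1+\eta]^{\mathbb N}$. Define $u_0=0$ and

$$\alpha_t=\sigma e^{-(\gamma+1)u_{t-1}},\qquad u_t=u_{t-1}+\frac{\rho_t\sigma^2e^{-(\gamma+2)u_{t-1}}}{2\gamma E},\qquad\mu_t=\frac{\mathsf a_{u_t}-\mathsf a_{u_{t-1}}}{\alpha_t}. \tag{27}$$

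From now on, constants depend only on $\gamma$ and the rescaled profile. All estimates are uniform in $\rho$ and in the time indices. We have $u_t-u_{t-1}=O(\sigma^2)$, $\alpha_{t+1}/\alpha_t=1-O(\sigma^2)$ and $\mu_t=O(\sigma)$, as well as

$$1+c\sigma^2t\le e^{(\gamma+2)u_t}\le1+C\sigma^2t. \tag{28}$$

In particular, $\alpha_t$ decreases to zero uniformly in $\rho$.

**Step 2: the distribution.** The input space is a disjoint union $X_1\cup X_2$ with a finite measure $w$.

The set $X_1$ is the product of the types with a sequence of independent uniform variables. For each type, define $f^t$ by Lemma 10. Put $F_0=-\mathsf a_0$ on $X_1$.

The set $X_2$ has mass one. It carries independent uniform signs $\xi_0,\xi_1,\ldots$ and an independent uniform parity $b\in\{0,1\}$. On $X_2$, put $f^t=\xi_t$ if $t\equiv b\pmod2$, and $f^t=-\xi_{t-1}$ otherwise. Then, $\int_{X_2}f^if^j\,dw$ equals $1$ for $i=j$, equals $-1/2$ for $|i-j|=1$, and vanishes otherwise. Put $F_0=\sum_{t\ge1}\alpha_tf^t$ on $X_2$. Grouping the two terms that share a sign shows that this series converges, and that its tail after $t$ terms is at most $2\alpha_{t+1}$ in modulus.

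Let $F^t=\sum_{i\le t}\alpha_if^i$ and $\Delta^t=F^t-F_0$. Then,

$$\Delta^t=\mathsf a_{u_t}+e_t\ \text{ on }X_1,\qquad\Delta^t=-\sum_{j>t}\alpha_jf^j\ \text{ on }X_2. \tag{29}$$

For small $\sigma$, both $|F_0|$ and $|\Delta^t|$ are at most $b_0$. Define $p=\bar q_{F_0}$ and $dr=Z^{-1}\cosh F_0\,dw$, where the normalizing constant satisfies $1\le Z\le C$. Then, $L(F)=Z^{-1}\int\cosh(F-F_0)\,dw$.

**Step 3: derivatives of the risk.** For $t\ge0$ and $i\ge1$, put

$$J(t,i)=\frac{Z\,L'(F^t;f^i)}{\alpha_{t+1}}=\frac1{\alpha_{t+1}}\int f^i\sinh\Delta^t\,dw .$$

By Equation (29) and the correlations above, $X_2$ contributes $\frac12\mathrm I(i=t)-\frac12\mathrm I(i=t+1)+O(\sigma^2)$ to $J(t,i)$.

On $X_1$, replacing $\sinh\Delta^t$ by $\sinh\mathsf a_{u_t}$ changes $J(t,i)$ by at most $20\varepsilon\cosh b_0\le\eta/8$. After this replacement, $f^i$ can be replaced by its conditional mean $\mu_i$. By Equations (26) and (27) and the mean value theorem, the result is

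$$\frac{e^{-\gamma u_t}\{\Gamma(u_i-u_t)-\Gamma(u_{i-1}-u_t)\}}{\alpha_{t+1}\alpha_i}=\rho_ik(\tau)\{1+O(\sigma^2)\}$$

for some $\tau\in[u_{i-1}-u_t,u_i-u_t]$. If $i\in\{t,t+1\}$, then $\tau=O(\sigma^2)$, so $k(\tau)\to-1/2$ as $\sigma\to0$. For small $\sigma$, we conclude that

$$\Big|J(t,t)-\frac{1-\rho_t}2\Big|\le\frac\eta4,\qquad J(t,t+1)\le-(1-\eta),\qquad|J(t,i)|\le1-2\eta\quad(i\ne t,t+1). \tag{30}$$

**Step 4: exact line search.** By Equation (30), the map $\rho\mapsto(\rho_t+2J(t,t))_{t\ge1}$ sends $[1-\eta,1+\eta]^{\mathbb N}$ into itself. Each coordinate is continuous in the product topology. For the integral over $X_1$, this follows from Lemma 10 and dominated convergence. For the integral over $X_2$, it follows from the uniform convergence of the series in Equation (29).

A continuous self-map of a non-empty compact convex subset of a locally convex space has a fixed point [19]. Fix such a $\rho$. Then, $L'(F^t;f^t)=0$ for all $t\ge1$. By strict convexity, $\alpha_t$ is the unique minimizer of $\alpha\mapsto L(F^{t-1}+\alpha f^t)$.

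**Step 5: the weight of $F_0$.** Let $X_0$ be the union of $X_2$ and the part of $X_1$ with $v\le s_0$. The function $F_0$ vanishes outside $X_0$. If $u_t>2s_0$, then $|\Delta^t|\le20\alpha_{t+1}$ on $X_0$. Otherwise, $\alpha_{t+1}\ge c\sigma$. In both cases,

$$\int_{X_0}|\sinh\Delta^t|\,dw\le C_0\,\alpha_{t+1}/\sigma \tag{31}$$

for a constant $C_0$.

Let $n=\lceil2C_0/\sigma\rceil$. Add to the input two independent uniform coordinates $j\in\{1,\ldots,n\}$ and $\zeta\in\{\pm1\}$, on which none of the previous functions depend. By binary expansion, write $F_0=b_0\sum_{i\ge1}2^{-i}\phi_i$, where each $\phi_i$ is a $\pm1$-valued function of $F_0$. Define $h_{i,l}^\pm=\phi_i$ on $X_0\cap\{j=l\}$, and $h_{i,l}^\pm=\pm\zeta$ elsewhere. Then,

$$F_0=\sum_{i\ge1}\sum_{l=1}^nb_02^{-i-1}(h_{i,l}^++h_{i,l}^-).$$

Let $\mathcal H$ consist of all $f^t$, all $h^\pm_{i,l}$ and their negatives. We have $\|F_0\|_{\mathcal H}\le b_0n\le C_1/\sigma$ for a constant $C_1$. For large $B$, we take $\sigma=C_1/B$.

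**Step 6: conclusion.** The sign $\zeta$ integrates to zero, so Equation (31) gives $Z|L'(F^t;h_{i,l}^\pm)|\le\alpha_{t+1}/2$. Together with Equation (30), this shows that $f^{t+1}$ is the unique best classifier at $F^t$. By Step 4 and induction, $(F^t)$ is the run of AdaBoost.

Since $e_t$ has mean zero for each type, Jensen's inequality and Equations (26) and (28) give

$$R(F^T)\ge Z^{-1}Ee^{-\gamma u_T}\ge c\,(1+T/B^2)^{-\gamma/(\gamma+2)}.\qquad\square$$

### E. Proof of Proposition 8

Fix $\gamma\in(\gamma_*,1.08)$. Let $u_0$ be a minimizer in Equation (6), and put $\lambda=1/M(\gamma,u_0)=\gamma/m(\gamma)$ and $\chi=1+\gamma/2$. Since $M(\gamma,u_0)\le M(\gamma,1/4)\le M(1.07,1/4)<0.933$, Lemma 1 gives

$$1.07<\lambda<\gamma<1.08,\qquad u_0<0.26 .$$

**Step 1: a positive definite function.** Put

$$b(u)=2\cosh\frac{\gamma u}2\,\{\lambda M(\gamma,u)-1\}=2\lambda\cosh\chi u-2\lambda\sinh\frac{\gamma u}2-2\cosh\frac{\gamma u}2 .$$

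Then, $b\ge0$ on $[0,\infty)$ and $b(u_0)=b'(u_0)=0$. Define

$$\varphi(\tau)=\lambda e^{-\chi|\tau|}+(\lambda-1)e^{-\gamma|\tau|/2}-b(|\tau|)\,\mathrm I(|\tau|\le u_0). \tag{32}$$

This function is Lipschitz, and $\varphi(0)=1$. We claim that its Fourier transform is positive.

On $[0,u_0]$, we have $b''\le2(1.08)(1.54)^2\cosh(0.4004)-(1.07)^2/2<5$. We integrate by parts twice, and use $(\sin s)/s\ge-0.22$ and $1-\cos s\le s^2/2$. This gives

$$2\int_0^{u_0}b(u)\cos\omega u\,du=\frac2{\omega^2}\int_0^{u_0}b''(u)(1-\cos\omega u)\,du\le\min\Big\{\frac{3.18}{\omega^2},\,0.03\Big\}.$$

The transform of the first term of Equation (32) is $2\lambda\chi/(\chi^2+\omega^2)\ge3.28/(2.4+\omega^2)$. This exceeds $0.03$ for $\omega^2\le100$, and exceeds $3.18/\omega^2$ for $\omega^2\ge100$. The second term has a positive transform, so the claim holds. By Fourier inversion, there is a probability measure $P$ with

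$$\varphi(\tau)=\int\cos\omega\tau\;P(d\omega). \tag{33}$$

**Step 2: a target for $\Gamma$.** Let $K(\tau)=e^{-\gamma\tau/2}\varphi(\tau)$ and $z=e^\tau$. Explicitly,

$$K=\begin{cases}\lambda z+\lambda-1,&\tau\le-u_0,\\ z^{-\gamma}\{1-\lambda(z^{-1}-1)\},&-u_0\le\tau\le0,\\ 1-\lambda(z-1),&0\le\tau\le u_0,\\ \lambda z^{-\gamma-1}+(\lambda-1)z^{-\gamma},&\tau\ge u_0.\end{cases}$$

The function $K$ is positive and bounded, and it satisfies

$$K\ge1-\lambda|z-1|\quad(z>0),\qquad K\le\lambda z+\lambda-1\quad(z\le1). \tag{34}$$

The upper bound follows from $b\ge0$. The lower bound is clear in the first and third ranges. In the fourth range, $K=1-\lambda(z-1)+e^{-\gamma\tau/2}b(\tau)$. In the second range, $d=z^{-1}-1$ is at most $0.3$, and

$$K\ge(1+d)(1-\lambda d)\ge1-d/2\ge z\ge1-\lambda(1-z).$$

On $z\ge1$, the function $K$ is continuously differentiable, convex and decreasing in $z$, with initial slope $-\lambda$. Hence, it is $\lambda$-Lipschitz there. Define

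$$G=\lambda z\quad(z\le1),\qquad G=\max\{\lambda(2-z),K\}\quad(z\ge1).$$

Then, $G$ is $\lambda$-Lipschitz in $z$ and tends to zero as $\tau\to\pm\infty$. It satisfies $0<G<\lambda$ for $\tau\neq0$, and $G=\lambda(1-|z-1|)$ near $\tau=0$. By Equation (34), $|G-K|\le\lambda-1$.

**Step 3: truncation.** Fix $\xi>1$ with $\xi\lambda<\gamma$. Let $\phi\ge0$ be smooth, even and compactly supported, with $\int\phi^2=1$. The function $\Theta=\phi*\phi$ is smooth and even, and $0\le\Theta\le\Theta(0)=1$. Let $P_W$ be $P$ conditioned on $[-W,W]$, and let $\varphi_W(\tau)=\int\cos\omega\tau\,P_W(d\omega)$. Put

$$\tilde K(\tau)=e^{-\gamma\tau/2}\,\Theta(\tau/n)\,\varphi_W(\tau),\qquad\tilde G=\xi\max\{G-1/n,0\},\qquad N=\tilde G-\tilde K .$$

These are Lipschitz functions of $\tau$ with compact support. The function $\tilde K$ is smooth, and $|\tilde G'(\tau)|\le\xi\lambda e^\tau$ almost everywhere. We claim that, if $n$ and then $W$ are large enough,

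$$|N(\tau)|<N(0)=\xi\lambda-1-\xi/n\qquad(\tau\ne0). \tag{35}$$

Let $N_0=\xi G-K$, so that $-(\lambda-1)\le N_0\le\lambda-1+(\xi-1)G$. Fix $\tau_0>0$ such that $G=\lambda(1-|z-1|)$ and $N_0>0$ on $[-\tau_0,\tau_0]$.

First, let $|\tau|\ge\tau_0$. On this set, both $\sup N_0$ and $\lambda-1$ are strictly below $\xi\lambda-1$. The function $\xi G-\Theta(\tau/n)K$ is at least $-(\lambda-1)$ everywhere. It is at most $\lambda-1$ wherever $\xi G\le\lambda-1$. On the remaining bounded set, it converges uniformly to $N_0$ as $n\to\infty$. For fixed $n$, it differs from $N$ by at most $\xi/n+o(1)$ as $W\to\infty$, uniformly in $\tau$. This proves Equation (35) for $|\tau|\ge\tau_0$.

Next, let $|\tau|\le\tau_0$. Here, $N>0$ by uniform convergence to $N_0$. Equation (33) gives $1-\varphi_W\le(1-\varphi)/P([-W,W])$, and we have $1-\Theta(\tau/n)=O(\tau^2/n^2)$. Hence, $K-\tilde K\le o(1)|\tau|$ as $n,W\to\infty$. By Equation (34), for $\tau\neq0$,

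$$N(0)-N(\tau)=\xi\lambda|z-1|-(1-\tilde K)\ge(\xi-1)\lambda|z-1|-o(1)|\tau|>0 .$$

This proves the claim. We now fix $n$ and $W$.

**Step 4: the profile.** Let $D$ be large. The first part of the profile consists of the functions

$$A_{\omega,\vartheta}(s)=D^{-1}n^{-1/2}e^{-\gamma s/2}\phi(s/n)\cos(\omega s+\vartheta),\qquad|\omega|\le W,\quad\vartheta\in\{0,\pi/2\},$$

with measure $D^2P_W(d\omega)$ for each $\vartheta$. The addition formula for the cosine gives

$$\sum_\vartheta\iint e^{\gamma s}A_{\omega,\vartheta}(s)A_{\omega,\vartheta}(s+\tau)\,ds\,D^2P_W(d\omega)=\tilde K(\tau).$$

As $D\to\infty$, we have $\sinh A=A+O(D^{-3})$, $\cosh A-1=A^2/2+O(D^{-4})$ and $A'=O(D^{-1})$. Thus, this part contributes $\frac12+o(1)$ to $E$, and $\tilde K'+o(1)$ to $\Gamma'$, uniformly in $\tau$.

The second part is the single function $A=DN/N(0)$, with mass $N(0)/(DI_D)$, where $I_D=\int e^{\gamma s}|\sinh A(s)|\,ds$. Since $\cosh A-1\le|\sinh A|$, it contributes at most $N(0)/D$ to $E$. Its contribution to $\Gamma'(\tau)$ is

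$$\int N'(s+\tau)\,k_D(s)\,ds,\qquad k_D(s)=\frac{e^{\gamma s}\sinh A(s)}{I_D}.$$

We have $\int|k_D|=1$, and $k_D>0$ on a fixed neighborhood of zero. By Equation (35), the mass of $|k_D|$ outside any neighborhood of zero tends to zero. Since $\tilde K'$ is uniformly continuous, $\int\tilde K'(s+\tau)k_D(s)\,ds\to\tilde K'(\tau)$ uniformly.

Adding the two parts and using $N'=\tilde G'-\tilde K'$, we obtain

$$|\Gamma'(\tau)|=\Big|\int\tilde G'(s+\tau)k_D(s)\,ds\Big|+o(1)\le\xi\lambda e^\tau\int e^s|k_D(s)|\,ds+o(1).$$

The supports of $k_D$ and $\Gamma$ lie in bounded intervals that do not depend on $D$. Therefore, $|\Gamma'(\tau)|\le\{\xi\lambda+o(1)\}e^\tau$ uniformly in $\tau$. Since $2\gamma E\to\gamma>\xi\lambda$, Equation (14) holds for large $D$. □
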